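# Nonparametric interpolation for stationary processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether each term of a sample $X_0,\dots,X_N$ can be interpolated from the others by a scheme $h_{N,i}$ such that
$$\lim_{N\to\infty}\frac1N\sum_{i=0}^N\bigl|h_{N,i}-E(X_i\mid X_j,\ 0\le j\le N,\ j\ne i)\bigr|^p=0\qquad\text{a.s.}$$
for every real-valued stationary ergodic process in $L^p$. For prediction, Morvai and Weiss proved that $L^p$ suffices when $p>1$, and $L\log L$ when $p=1$. Interpolation requires exactly one more logarithm. We give one scheme that succeeds under $L^p\log L$ for $1<p<\infty$ and under $L\log^2L$ for $p=1$. For every nonatomic law that has a finite $p$th moment but violates this condition, no scheme succeeds on all ergodic processes with that marginal.

## 1. Introduction

A value of a stationary process can be guessed from the values that precede it or, once a sample has been collected, from those on both sides. The first problem is prediction and the second is interpolation. In both, the natural guess is a conditional expectation, which must itself be estimated when the law of the process is unknown.

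For prediction there is a well-developed theory. Bailey [2] showed that the error in estimating $E(X_n\mid X_0,\dots,X_{n-1})$ cannot be made to tend to zero almost surely for all ergodic binary processes. Ornstein [11] found a consistent estimator of the conditional law of $X_0$ given the infinite past for finite alphabets. Algoet [1] and Morvai, Yakowitz and Györfi [10] treated real values. Bailey observed that shifting such an estimator along the sample gives consistency in Cesàro mean. Morvai and Weiss [9] carried this out for the $p$th power of the error, under $L^p$ for $1<p<\infty$ and under $L\log L$ for $p=1$. They also showed that $L^1$ is insufficient for $p=1$.

Two-sided conditioning has been studied for finite alphabets in universal denoising [15] and in connection with erasure entropy [6, 14, 16]. To our knowledge, the two-sided counterpart of the question in [9] has not been considered. Put
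$$\tilde X_{N,i}=E(X_i\mid X_j,\ 0\le j\le N,\ j\ne i),\qquad \tilde X_i=E(X_i\mid X_j,\ j\in\mathbb Z,\ j\ne i).$$
Which moment condition allows us to estimate the $\tilde X_{N,i}$ almost surely in Cesàro mean of order $p$?

The method of [9] does not answer this. It combines Doob's maximal inequality with the ergodic theorem of Maker [8], whereas $\tilde X_{N,i}$ comes from a martingale with two parameters, the lengths of the left and right windows. The conditional expectations involved need not commute, so Cairoli's inequality [4] is unavailable. Without commutation, even a bounded two-parameter martingale can diverge, as Dubins and Pitman [5] showed.

The answer turns out to be the integrability of $\Psi_p(X_0)$, where
$$\Psi_p(x)=|x|^p\log^+|x|\quad(1<p<\infty),\qquad \Psi_1(x)=|x|(\log^+|x|)^2 .$$
Section 2 proves sufficiency. The estimator is a two-sided form of the one in [9, 10]. The new ingredient is an ergodic theorem for the array $\tilde X_{N,i}$, proved by counting level crossings. The same count gives an almost sure theorem of Shannon–McMillan–Breiman type for erasure entropy on finite alphabets.

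In Section 3 we prove necessity for every nonatomic marginal with a finite $p$th moment. In particular, the main theorem of [9] has no two-sided analogue in $L^p$ for any finite $p$. The obstruction is delicate. Under the hypotheses of [9] one can still estimate $\tilde X_i$, which depends on unobserved data. One can also estimate $\tilde X_{N,i}$ if any fixed positive fraction of the indices is discarded at each end.

Our counterexamples take a continuum of values, and we do not know the exact condition for a prescribed purely atomic marginal. The martingale estimates are collected in the Appendix.

## 2. The main result

We realize the process on $\mathbb R^{\mathbb Z}$ with the left shift $T$. Let
$$\mathcal F_{m,n}=\sigma(X_j:-m\le j\le n,\ j\neq0),\qquad \mathcal F_\infty=\sigma(X_j:j\ne0).$$
Let $\mathcal D_l=\mathcal F_{2^l,2^l}$ for $l\ge0$, and let $\mathcal D_l$ be trivial for $l<0$. For an integrable $Y$ put
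$$\tilde Y_{N,i}=E(Y\mid\mathcal F_{i,N-i})\circ T^i,\qquad \tilde Y_i=E(Y\mid \mathcal F_\infty)\circ T^i,$$
$$D_l=E(Y\mid\mathcal D_l),\qquad D^*=\sup_l|D_l|.$$
For $Y=X_0$ this agrees with the notation of the Introduction. We write $\operatorname{Av}_Na_i=N^{-1}\sum_{i=0}^Na_i$. When $a_i$ is the indicator of a statement about $i$, we write that statement in braces.

To define the scheme, let $G_j(x)=2^{-j}\lfloor2^jx\rfloor$ and $\lambda_0=1$. For $j\ge1$, let $\tau_j$ be the least positive multiple $t$ of $2\lambda_{j-1}+1$ such that
$$G_{j-1}(X_{m+t})=G_{j-1}(X_m)\qquad\text{for all }0<|m|\le\lambda_{j-1},$$
and let $\lambda_j=\tau_j+\lambda_{j-1}$. Because only these multiples are tried, the search never reads $X_0$. Set
$$R_k=\frac1k\sum_{j=1}^kG_j(X_{\tau_j}).$$
Let $\hat R_n=R_k$ for the largest $k\ge1$ with $\lambda_k\le n$, and let $\hat R_n=0$ if there is no such $k$. Then $\hat R_n$ is $\mathcal F_{n,n}$-measurable, so
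$$h_{N,i}=\hat R_{\min(i,N-i)}\circ T^i$$
is a function of the sample with $X_i$ deleted. It does not depend on $p$.

**Theorem 1.** *Let $\{X_n\}$ be stationary and ergodic, and let $1\le p<\infty$. Suppose that $E|X_0|^p<\infty$ if $p>1$, and that $E(|X_0|\log^+|X_0|)<\infty$ if $p=1$. Then*
$$\operatorname{Av}_N|h_{N,i}-\tilde X_i|^p\to0\quad\text{a.s.},\tag{2.1}$$
*and for every $\varepsilon>0$,*
$$\frac1N\sum_{\varepsilon N\le i\le(1-\varepsilon)N}|h_{N,i}-\tilde X_{N,i}|^p\to0\quad\text{a.s.}\tag{2.2}$$
*If moreover $E\Psi_p(X_0)<\infty$, then*
$$\operatorname{Av}_N|\tilde X_{N,i}-\tilde X_i|^p\to0\quad\text{a.s.}\tag{2.3}$$
*and*
$$\operatorname{Av}_N|h_{N,i}-\tilde X_{N,i}|^p\to0\quad\text{a.s.}\tag{2.4}$$

**Proof.** I. *The scheme.* This part follows the argument of [9]. Let $\mathcal G_j$ be generated by $\lambda_j$ and the values $G_j(X_m)$, $0<|m|\le\lambda_j$. These values determine the first $j$ steps of the construction. Hence the $\mathcal G_j$ increase, and each of the countably many atoms of $\mathcal G_j$ has the form
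$$A=\{G_j(X_m)=b_m,\ 0<|m|\le\lambda\}.$$
On such an atom, $T^{\tau_{j+1}}$ is the first return map to $A$ of $T^{2\lambda+1}$. This map is defined almost everywhere on $A$ and preserves the restriction of $P$ to $A$.

By induction, all the $\tau_j$ are therefore finite, and $X_{\tau_{j+1}}$ has the same conditional law given $\mathcal G_j$ as $X_0$. In particular, the $X_{\tau_j}$ are identically distributed. Also $G_j(X_{\tau_j})$ is $\mathcal G_j$-measurable, and $\mathcal G_j\uparrow\mathcal F_\infty$ modulo null sets.

Put $Z_j=G_j(X_{\tau_j})-E(G_j(X_{\tau_j})\mid\mathcal G_{j-1})$. Then
$$\Bigl|R_k-\frac1k\sum_{j=1}^kZ_j-\frac1k\sum_{j=1}^kE(X_0\mid\mathcal G_{j-1})\Bigr|\le\frac1k .$$
Proposition 2, martingale convergence and Doob's inequality give $R_k\to\tilde X_0$ almost surely and $E\sup_k|R_k|^p<\infty$. Thus the functions $e_l=\sup_{n\ge l}|\hat R_n-\tilde X_0|^p$ are integrable and decrease to zero.

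The $i$th term of (2.1) is at most $e_l\circ T^i$, apart from at most $2l$ terms near the ends. Those are bounded by $e_0\circ T^i$, and $e_0\circ T^n=o(n)$ almost surely. By the ergodic theorem, the upper limit in (2.1) is at most $Ee_l$. Letting $l\to\infty$ proves (2.1).

II. *Bounded functions.* From now on, $k$ is determined by $2^{k-1}<N\le2^k$. We show that if $|Y|\le M$, then
$$\operatorname{Av}_N|\tilde Y_{N,i}-\tilde Y_i|^p\to0\quad\text{a.s.}\tag{2.5}$$
Fix $\delta>0$ and an integer $w\ge1$. If $\tilde Y_{N,i}>D_{k-w}\circ T^i+2\delta$, there is an $a\in\delta\mathbb Z\cap[-M,M]$ with
$$D_{k-w}\circ T^i\le a,\qquad \tilde Y_{N,i}>a+\delta .$$
For each such $a$, the variables $W_k$ of Proposition 1 have summable expectations, so they tend to zero almost surely. Applying (A.2) to $Y$ and to $-Y$ gives
$$\limsup_N\operatorname{Av}_N\{|\tilde Y_{N,i}-D_{k-w}\circ T^i|>2\delta\}\le2(2M/\delta+1)2^{2-w}.$$
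The ergodic theorem also gives, for every $l_0$,
$$\limsup_N\operatorname{Av}_N\{|D_{k-w}\circ T^i-\tilde Y_i|>\delta\}\le P\Bigl(\sup_{l\ge l_0}|D_l-\tilde Y_0|>\delta\Bigr).$$
Let $l_0\to\infty$ and then $w\to\infty$. The frequency of indices with $|\tilde Y_{N,i}-\tilde Y_i|>3\delta$ tends to zero, and (2.5) follows by boundedness.

III. *The tails.* We show that if $Y\ge0$ and $E\Psi_p(Y)<\infty$, then
$$\limsup_N\operatorname{Av}_N\tilde Y_{N,i}^{\,p}\le2\cdot4^pE(D^*)^p\quad\text{a.s.}\tag{2.6}$$
The right side is finite by Doob's inequality. For each integer $u\ge0$, apply Proposition 1 with
$$a=\delta=2^u,\qquad w=w_u=\lceil(u+1)(p+1)\rceil,$$
and denote the resulting variables by $W_k^{(u)}$. By (A.2),
$$\operatorname{Av}_N\{\tilde Y_{N,i}>2^{u+1}\}\le\operatorname{Av}_N\{D^*\circ T^i>2^u\}+2W^{(u)}_k+2^{2-w_u}.$$
We have $\sum_u2^{up}2^{2-w_u}\le2$, and for $y\ge0$,
$$y^p\le2^p+4^p\sum_{u\ge0}2^{up}1_{\{y>2^{u+1}\}},\qquad\sum_{u\ge0}2^{up}1_{\{y>2^u\}}\le2y^p .$$
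Consequently,
$$\operatorname{Av}_N\tilde Y_{N,i}^{\,p}\le2^p+2\cdot4^p\Bigl(1+\operatorname{Av}_N(D^*\circ T^i)^p+\sum_{u\ge0}2^{up}W_k^{(u)}\Bigr).\tag{2.7}$$
By (A.1),
$$E\sum_{k\ge1}\sum_{u\ge0}2^{up}W^{(u)}_k\le2E\Bigl(Y\sum_{u\ge0:\,2^u<Y}w_u2^{u(p-1)}\Bigr).\tag{2.8}$$
The inner sum on the right is $O(Y^{p-1}(1+\log^+Y))$ if $p>1$, and $O((1+\log^+Y)^2)$ if $p=1$. So (2.8) is finite, and the last sum in (2.7) tends to zero almost surely. We obtain (2.6) with the additional constant $2^p+2\cdot4^p$ on the right. To remove it, apply the result to $cY$, divide by $c^p$, and let $c\to\infty$.

Suppose now that only the indices $\varepsilon N\le i\le(1-\varepsilon)N$ are counted. We may then use, for all $u$, one fixed $w$ with $2^{1-w}\le\varepsilon$, and the term $2^{2-w}$ is absent from (A.2). For constant $w_u$, the right side of (2.8) is finite when $Y\in L^p$ with $p>1$, or when $Y\in L\log L$ with $p=1$. Thus (2.6) holds for the restricted sum under these weaker conditions.

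IV. *Conclusion.* Let $Y'=X_01_{\{|X_0|\le M\}}$ and $Y=|X_0|1_{\{|X_0|>M\}}$, and let $D^*$ refer to $Y$. Then
$$|\tilde X_{N,i}-\tilde X_i|\le|\tilde Y'_{N,i}-\tilde Y'_i|+\tilde Y_{N,i}+D^*\circ T^i .$$
By (2.5) and (2.6), the upper limit in (2.3) is at most a constant, depending only on $p$, times $E(D^*)^p$.

As $M\to\infty$, $D^*$ tends to zero in probability by Doob's weak inequality. It is dominated by $\sup_lE(|X_0|\mid\mathcal D_l)\in L^p$. Hence $E(D^*)^p\to0$, which proves (2.3).

The same argument proves (2.3) for the restricted sum under the first hypothesis of the theorem. Combining these two conclusions with (2.1) gives (2.4) and (2.2). ∎

For a finite alphabet, the erasure entropy of Verdú and Weissman [14] is $H(X_0\mid\mathcal F_\infty)$. The preceding argument identifies it as the almost sure growth rate of the negative log pseudo-likelihood.

**Theorem 2.** *Let $\{X_n\}$ be stationary and ergodic with values in a finite set $\mathcal X$. Let $Q_{N,i}$ be the value at $x=X_i$ of $P(X_i=x\mid X_j,\ 0\le j\le N,\ j\ne i)$. Then, with entropy measured in bits,*
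$$\operatorname{Av}_N(-\log_2Q_{N,i})\to H(X_0\mid\mathcal F_\infty)\quad\text{a.s.}$$

**Proof.** Let $Q$ be the value at $x=X_0$ of $P(X_0=x\mid\mathcal F_\infty)$. Applying (2.5) to the indicators $1_{\{X_0=x\}}$ gives $\operatorname{Av}_N|Q_{N,i}-Q\circ T^i|\to0$. For a positive integer $K$, the function $\min(-\log_2q,K)$ is Lipschitz on $[0,1]$. The averages truncated at $K$ therefore converge to $E\min(-\log_2Q,K)$. The part removed by truncation is at most
$$\sum_{u\ge K}\operatorname{Av}_N\{Q_{N,i}<2^{-u}\}.\tag{2.9}$$

Apply Proposition 1 to $Y=-1_{\{X_0=x\}}$ with $a=-2^{1-u}$, $\delta=2^{-u}$ and $w=u$. It gives $\sum_k\max_iP(U_{k,i})\le2u$. Stopping at the first $n\ge n_k$ for which $P(X_0=x\mid\mathcal F_{i,n})<2^{-u}$ shows that
$$P(U_{k,i}\cap\{X_0=x\})\le2^{-u}P(U_{k,i}).$$
Define $W_k^{u,x}$ as $W_k$ is defined, but using these intersections. Then $\sum_kEW_k^{u,x}\le4u2^{-u}$, so $\sum_{u,x}W^{u,x}_k\to0$ almost surely.

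The same stopping argument shows that
$$E_u=\bigcup_x\Bigl\{X_0=x,\ \inf_lP(X_0=x\mid\mathcal D_l)<2^{1-u}\Bigr\}$$
has probability at most $|\mathcal X|2^{1-u}$. Counting as in (A.2), the $u$th term of (2.9) is at most
$$\operatorname{Av}_N1_{E_u}\circ T^i+2\sum_xW_k^{u,x}+2^{2-u}.$$
The ergodic theorem, applied to $\sum_{u\ge K}1_{E_u}$, now bounds the upper limit of (2.9) by $\sum_{u\ge K}(2|\mathcal X|+4)2^{-u}$. Let $K\to\infty$. ∎

## 3. A moment of order $p$ is not enough

We first show that the true interpolants can have unbounded averages. The process that does this has free parameters, which we then use to defeat an arbitrary scheme.

The idea is to announce each large value by signals, and to add clusters of false signals. A signal about $X_i$ can be read only when a prescribed window around $i$, with $i$ itself removed, has been observed. Members of a false cluster therefore cannot read one another's signals, and each appears to be an isolated large value. Windows of equal product of left and right lengths are not nested, so one large value supports logarithmically many separate kinds of false alarm.

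This arrangement recalls the Bohr–Saks construction [13], and the passage through successive levels recalls Blackwell and Dubins [3]. Signals are hidden by the standard device of splitting a bit into shares whose sum modulo two is that bit. For an earlier use of parity checks in two-sided conditioning, see Ornstein and Weiss [12].

**Theorem 3.** *Let $1\le p<\infty$, and let $\mu$ be a nonatomic probability measure on $\mathbb R$ with*
$$\int|x|^p\,d\mu<\infty,\qquad\int\Psi_p\,d\mu=\infty .$$
*There is a stationary process with marginal $\mu$, which is a factor of an i.i.d. process and hence ergodic, such that*
$$\limsup_N\operatorname{Av}_N|\tilde X_{N,i}|^p=\infty\quad\text{a.s.}$$
*In particular, (2.3) fails for this process.*

**Proof.** After a reflection we may assume that $\int_0^\infty\Psi_p\,d\mu=\infty$. Let $V$ have the law of $\lfloor x\rfloor$ under $\mu$.

I. *Stages and types.* As $S$ runs through the powers of two, the intervals $B_S=[2^{2S/p},2^{4S/p})$ tile a half-line. So there is a geometric progression $\mathcal S$ of powers of two, with ratio $8$, such that
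$$\sum_{S\in\mathcal S}E(\Psi_p(V);V\in B_S)=\infty .$$
Call its elements *stages*. Put
$$C=2\sum_{d\ge0}(2d+1)2^{-d/p}.$$
Discarding finitely many stages, we arrange that all stages satisfy $S\ge4$, that $P(V\in\bigcup_{S\in\mathcal S}B_S)\le1/2$, and that $E(V^p;V\in B_S)\le1/(32C)$ for each stage.

We next represent $V$ by independent variables. Let $\gamma_S\ge1/2$ be the probability that $V$ lies in no $B_{S'}$ with $S'\in\mathcal S$, $S'>S$. Let $\xi^S$ take values in $\{0\}\cup B_S$, with
$$P(\xi^S=v)=P(V=v)/\gamma_S\qquad(v\in B_S).$$
Let $\xi^0$ have the law of $V$ conditioned to lie outside $\bigcup_{S\in\mathcal S}B_S$. Take all these variables independent. Only finitely many $\xi^S$ are nonzero, and a telescoping product gives
$$P(\xi^{S'}=0\text{ for all }S'>S)=\gamma_S .$$
Hence we may take $V$ to be the nonzero $\xi^S$ of largest stage, or $\xi^0$ if there is none.

Since $\sum_SE\Psi_p(\xi^S)=\infty$, we can choose $A_S\to\infty$ so slowly that $1\le A_S\le2^{S/(2p)}$ and
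$$\sum_SA_S^{-p}E\Psi_p(\xi^S)=\infty .$$

A *type* of stage $S$ is a pair of integers $z=(s,t)$ with $S\le s<4S$ and $0\le t\le S/4$. Attach to it the numbers
$$l_z=2^{s+t},\qquad r_z=2^{s-t},\qquad v_s=A_S2^{s/p},\qquad q_s=\frac{E(\xi^S;\xi^S\ge v_s)}{v_s},\qquad\epsilon_z=2^{-t}q_s .$$
For types of the same stage, write $z\le z'$ if $l_z\le l_{z'}$ and $r_z\le r_{z'}$. Equivalently, $|t'-t|\le s'-s$. Within a stage,
$$P(\xi^S\ge v_s)\le q_s,\qquad q_{s+d}\le2^{-d/p}q_s,\qquad2^sq_s\le E(\xi^S)^p\le\frac1{16C}.\tag{3.1}$$

We claim that, on summing over the types of all stages,
$$\sum_z2^sq_s=\infty .\tag{3.2}$$
When $\xi^S\ne0$, the integer $s^*=\lfloor p\log_2(\xi^S/A_S)\rfloor$ lies in $[3S/2,4S)$. We have
$$\sum_{S\le s<4S}2^sq_s=A_S^{-1}E\Bigl(\xi^S\sum_{s=S}^{s^*}2^{s(1-1/p)}\Bigr).$$
For $p=1$ this is at least $SE\xi^S/(2A_S)$. For $p>1$, keeping only the last term shows that it is at least $E(\xi^S)^p/(2A_S^p)$. There are more than $S/4$ values of $t$, and $\log^+\xi^S\le4S$. In both cases, stage $S$ contributes at least $A_S^{-p}E\Psi_p(\xi^S)/128$ to (3.2). This proves the claim.

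II. *The construction.* Fix parameters $\theta_z\in\{1,2\}$, one for each type. At the sites $x\in\mathbb Z$, place independent copies $(\xi^0_x,(\xi^S_x)_S)$ of the variables above, and let $V_x$ be the resulting copy of $V$. Independently of these, take independent bits $\eta_{y,z}$ with
$$P(\eta_{y,z}=1)=\theta_z\epsilon_z .$$
If $\eta_{y,z}=1$, call $[y,y+2^t)$ a *cluster* of type $z$.

For a type $z$ of stage $S$, define the *signal* $b_{x,z}$ to be $1$ if either $\xi_x^S\ge v_s$, or $x$ lies in a cluster of some type $z'\ge z$. Otherwise set $b_{x,z}=0$. Note that $b_{x,z}=1$ implies $b_{x,z'}=1$ for every $z'\le z$.

Split $b_{x,z}$ into *shares* indexed by the integers in
$$J_{x,z}=[x-l_z,x+r_z]\setminus\{x\}.$$
The shares are bits chosen uniformly subject to having sum $b_{x,z}$ modulo two, with independent randomness for different $(x,z)$. Store the share with index $y$ at site $y$. Given all the $\xi$ and $\eta$, any proper subset of the shares of a signal consists of independent fair bits.

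Each site $y$ holds infinitely many shares, all from different signals. List them according to a fixed enumeration of the possible pairs $(y-x,z)$, and use them as the binary digits of a number $U_y$. Then $U_y$ is uniform and independent of $V_y$.

Let $X_y$ be the $U_y$-quantile of $\mu$ conditioned on $[V_y,V_y+1)$. It has law $\mu$. Because $\mu$ is nonatomic, $X_y$ almost surely determines $V_y$ and all the shares stored at $y$. The construction commutes with shifts, so $\{X_y\}$ is a factor of an i.i.d. process.

III. *Computing the interpolants.* Let $K\subset\mathbb Z$ be finite, and call $b_{x,z}$ *visible* if $J_{x,z}\subset K$. The observations $(X_y)_{y\in K}$ determine $(V_y)_{y\in K}$ and the visible signals. Conversely:

$(*)$ Given all the $\xi$ and $\eta$, the law of $(X_y)_{y\in K}$ depends only on $(V_y)_{y\in K}$ and the visible signals. It does not otherwise depend on $\theta$.

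Take $K=[0,N]\setminus\{i\}$. By $(*)$, in computing the conditional expectation of $V_i$ we may replace the observations by $(V_y)_{y\in K}$ and the visible signals.

If $x\ne i$ and a signal $b_{x,z}$ of stage $S$ is visible, then $i\notin[x-l_z,x+r_z]$. Hence $|x-i|>r_z\ge2^{3S/4}$, whereas clusters of this stage have length at most $2^{S/4}$. Thus $V_i$ and the signals at $i$ depend on one set of the independent variables $\xi,\eta$. The other $V_y$ and the other visible signals depend on a disjoint set. It follows that
$$E(V_i\mid X_y,\ y\in K)=E(V_i\mid b_{i,z}:\ l_z\le i,\ r_z\le N-i).\tag{3.3}$$

Now let $z=(s,t)$ be a type of stage $S$ with $q_s>0$. Suppose a cluster of this type starts at some $y\in[l_z,3l_z/2]$, and put
$$N=y+2^t-1+r_z\le3l_z .\tag{3.4}$$
Every $i$ in the cluster satisfies $l_z\le i<2l_z$ and $r_z\le N-i<2r_z$. The signals of stage $S$ occurring in (3.3) are therefore exactly those of types $z'\le z$. The event that all of them equal $1$ is the event $\{b_{i,z}=1\}$. No higher stage occurs in (3.3), since its right lengths are at least $2^{6S}>N$.

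Write $\beta_z=P(b_{i,z}=1)$. Then
$$0\le E(\xi_i^S\mid b_{i,z}=1)-\frac{v_sq_s}{\beta_z}\le E\xi^S\le2E|V|,$$
because on $\{\xi_i^S<v_s\}$ the signal is determined by clusters, which are independent of $\xi^S_i$.

Different stages are independent, so stage $S$ contributes $\gamma_SE(\xi^S_i\mid b_{i,z}=1)$ to (3.3). The higher stages contribute at most $E|V|$. The lower stages and $\xi^0$ contribute at most $2^{S/(2p)}+2E|V|$ in absolute value. Finally, $|X_i-V_i|\le1$. Setting
$$\varphi_z(\theta)=\gamma_Sv_sq_s/\beta_z,$$
we conclude that, almost surely, every $i$ in such a cluster satisfies
$$|\tilde X_{N,i}-\varphi_z(\theta)|\le2^{S/(2p)}+1+5E|V|.\tag{3.5}$$
Since $v_s\ge2^{S/p}$, the right side is $o(v_s)$ uniformly as $S\to\infty$.

Let $\pi_z$ be the probability that a given site lies in a cluster of some type $z'\ge z$. At most $2d+1$ of these types have $s'=s+d$. By (3.1), $\pi_z\le Cq_s$. Hence
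$$\beta_z=P(\xi^S\ge v_s)+P(\xi^S<v_s)\pi_z\le(C+1)q_s,\qquad\varphi_z(\theta)\ge\frac{v_s}{2(C+1)}.\tag{3.6}$$

IV. *Divergence.* Let $\Gamma_z$ be the event that exactly one cluster of type $z$ starts in $(-2^t,3l_z]$, and that it starts in $[l_z,3l_z/2]$. The first interval contains at most $4l_z$ sites, and $l_z\epsilon_z=2^sq_s\le1/16$. Therefore
$$P(\Gamma_z)\ge\tfrac12l_z\epsilon_z(1-8l_z\epsilon_z)\ge\tfrac142^sq_s .$$
The events $\Gamma_z$ are independent. By (3.2) and the Borel–Cantelli lemma, infinitely many occur almost surely, whatever the choice of $\theta$.

If $\Gamma_z$ occurs and its stage is large, then (3.4)–(3.6) give
$$\operatorname{Av}_N|\tilde X_{N,i}|^p\ge\frac{2^t}{3l_z}\Bigl(\frac{v_s}{4(C+1)}\Bigr)^p=\frac{A_S^p}{3(4(C+1))^p}.$$
This tends to infinity with $S$. On the other hand, $\operatorname{Av}_N|\tilde X_i|^p$ has a finite limit by the ergodic theorem, so (2.3) fails. ∎

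Unbounded averages do not by themselves prevent estimation, since a scheme might reproduce the large interpolants. The next theorem rules this out, even for schemes that know $\mu$ and are allowed to read $X_i$.

**Theorem 4.** *Let $p$ and $\mu$ be as in Theorem 3, and let $g_{N,i}:\mathbb R^{N+1}\to\mathbb R$, $0\le i\le N$, be arbitrary Borel functions. There is a stationary process with marginal $\mu$, which is a factor of an i.i.d. process, such that*
$$\limsup_N\operatorname{Av}_N|g_{N,i}(X_0,\dots,X_N)-\tilde X_{N,i}|^p=\infty\quad\text{a.s.}$$

**Proof.** Reflecting the scheme along with $\mu$ if necessary, we use the processes just constructed.

I. *The effect of one parameter.* Let $q_s>0$, and change $\theta_z$ from $1$ to $2$ while keeping the other parameters fixed. Since
$$1-\pi_z=\prod_{z'\ge z}(1-\theta_{z'}\epsilon_{z'})^{2^{t'}},$$
the probability $\pi_z$ increases by at least
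$$(1-Cq_s)\bigl[(1-\epsilon_z)^{2^t}-(1-2\epsilon_z)^{2^t}\bigr]\ge(1-Cq_s)\,q_s\,(1-2q_s)\ge q_s/2 .$$
Thus $\beta_z$ increases by at least $q_s/4$. By (3.6), the two values of $\varphi_z$ differ by at least $cv_s$, where $c=1/(8(C+1)^2)$.

II. *Random parameters.* Choose the $\theta_z$ independently and uniformly in $\{1,2\}$, and then run the construction. Write $\mathbb P$ for the joint law. Let $\mathcal A_k$ be generated by:

- the observations $X_0,\dots,X_{3\cdot2^k}$;
- the bits $\eta_{y,z}$, for all types $z=(s,t)$ and all $-2^t<y\le3\cdot2^k$;
- the parameters $\theta_z$ with $l_z<2^k$.

These $\sigma$-fields increase, and $\theta$ is $\mathcal A_\infty$-measurable.

The signals visible from $[0,3\cdot2^k]$ are functions of the $\xi$ and the listed bits $\eta$. By $(*)$, the listed observations are conditionally independent of $\theta$ given those bits. Hence, given $\mathcal A_k$, the parameters with $l_z\ge2^k$ are independent, and the law of each is determined by the listed bits of its own type.

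Suppose that $l_z=2^k$ and that $\Gamma_z$ occurs. Among the $n\le4l_z$ listed bits of type $z$, exactly one equals $1$. The conditional odds of $\theta_z=2$ against $\theta_z=1$ are
$$2\Bigl(\frac{1-2\epsilon_z}{1-\epsilon_z}\Bigr)^{n-1}\in[1,2].$$
So each value of $\theta_z$ has conditional probability at least $1/3$.

III. *Infinitely many errors.* Let $H_k$ be the event that $\Gamma_z$ occurs for some $z$ with $l_z=2^k$. Only finitely many types have a given $l_z$, so infinitely many $H_k$ occur almost surely. On $H_k$, choose the first such $z$ in a fixed ordering, and define $N$ by (3.4). This type, its cluster, the integer $N$ and the estimates $g_{N,i}$ are all $\mathcal A_k$-measurable.

Let $F_k\subset H_k$ be the event that
$$|g_{N,i}-\varphi_z(\theta)|\ge cv_s/2$$
for at least half of the sites $i$ in this cluster. Condition on $\mathcal A_k$ and on all parameters other than $\theta_z$. Each estimate is at distance at least $cv_s/2$ from one of the two possible values of $\varphi_z$. One of those two values must therefore be missed at half of the sites or more. By part II,
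$$\mathbb P(F_k\mid\mathcal A_k)\ge1/3\qquad\text{on }H_k .$$

For fixed $k_0$, the event $F=\bigcup_{k\ge k_0}F_k$ belongs to $\mathcal A_\infty$. Lévy's theorem gives $\mathbb P(F\mid\mathcal A_k)\to1_F$, and these conditional probabilities are at least $1/3$ infinitely often. Hence $\mathbb P(F)=1$ for every $k_0$.

By Fubini's theorem we can fix $\theta$ so that infinitely many $F_k$ occur almost surely. For the process with this $\theta$, (3.5) shows that on $F_k$, once $k$ is large,
$$\operatorname{Av}_N|g_{N,i}-\tilde X_{N,i}|^p\ge\frac{2^{t-1}}{3l_z}\Bigl(\frac{cv_s}4\Bigr)^p=\frac16\Bigl(\frac c4\Bigr)^pA_S^p .$$
The right side tends to infinity with $k$. ∎

**Remark.** Let $\mu$ be nonatomic with a finite $p$th moment. By Theorems 1 and 4, a scheme satisfying (2.4) for all stationary ergodic processes with marginal $\mu$ exists if and only if $\int\Psi_p\,d\mu<\infty$.

It follows that $\Psi_p$ cannot be replaced in (2.4), for any scheme, by a nonnegative nondecreasing $\Phi(|x|)$ with $\liminf_{x\to\infty}\Phi(x)/\Psi_p(x)=0$. Indeed, choose $x_n\ge n+2$ with $\Phi(x_n)+x_n^p\le2^{-n}\Psi_p(x_n)$. Spread mass $1/\Psi_p(x_n)$ uniformly over $[x_n-1,x_n]$, and put the remaining mass uniformly on $[0,1]$. The resulting law has a finite $\Phi$-moment and satisfies the hypotheses of Theorem 4.

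## Appendix

The first proposition replaces the missing two-parameter maximal inequality. For a fixed site $i$, only the right window changes with $N$. Within a dyadic range of $N$, the resulting martingale lies between two terms of the diagonal martingale $D_l$, so the costs of its crossings telescope. We use the notation of Section 2.

**Proposition 1.** *Let the process be stationary and $Y$ integrable. Let $a\in\mathbb R$ and $\delta>0$, and let $w\ge1$ be an integer. For $k\ge1$ put $n_k=\lfloor2^{k-w}\rfloor$, and for $n_k\le i\le2^k$ put*
$$U_{k,i}=\Bigl\{D_{k-w}\le a,\ \max_{n_k\le n\le2^k}E(Y\mid\mathcal F_{i,n})>a+\delta\Bigr\}.$$
*Let $W_k=2^{-k}\sum_{i=n_k}^{2^k}1_{U_{k,i}}\circ T^i$. Then*
$$\frac12\sum_{k\ge1}EW_k\le\sum_{k\ge1}\max_iP(U_{k,i})\le\frac w\delta E(Y-a)^+ .\tag{A.1}$$
*For $2^{k-1}<N\le2^k$,*
$$\operatorname{Av}_N\{D_{k-w}\circ T^i\le a,\ \tilde Y_{N,i}>a+\delta\}\le2W_k+2^{2-w}.\tag{A.2}$$
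*The last term may be omitted if only indices with $\min(i,N-i)\ge n_k$ are counted.*

**Proof.** For $n_k\le i\le2^k$ we have
$$\mathcal D_{k-w}\subset\mathcal F_{i,n_k}\subset\mathcal F_{i,n_k+1}\subset\dots\subset\mathcal F_{i,2^k}\subset\mathcal D_k .$$
Put $B=\{D_{k-w}\le a\}$ and $c_l=E(D_l-a)^+$. Doob's inequality along this chain, restricted to $B$, gives
$$\delta P(U_{k,i})\le E\bigl(1_B(D_k-a)^+\bigr)=E\Bigl(1_B\bigl[(D_k-a)^+-(D_{k-w}-a)^+\bigr]\Bigr)\le c_k-c_{k-w}.$$
The last step holds because the bracket has nonnegative conditional expectation given $\mathcal D_{k-w}$.

Since $0\le c_l\le E(Y-a)^+$, summing over $k$ proves the second inequality in (A.1). The first follows from stationarity, as $W_k$ has at most $2^{k+1}$ terms.

If an index with $\min(i,N-i)\ge n_k$ is counted in (A.2), then $T^i\omega\in U_{k,i}$. There are at most $2n_k\le2^{k-w+1}$ other indices. Dividing by $N>2^{k-1}$ proves (A.2). ∎

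The second proposition is quoted from Morvai and Weiss [9, Propositions 1 and 2]. Its case $p=1$ extends a theorem of Elton [7].

**Proposition 2.** *Let $\{\mathcal G_j\}$ be a filtration. Let $\zeta_1,\zeta_2,\dots$ be identically distributed, with $G_j(\zeta_j)$ measurable with respect to $\mathcal G_j$. Put $Z_j=G_j(\zeta_j)-E(G_j(\zeta_j)\mid\mathcal G_{j-1})$. Suppose that $1<p<\infty$ and $E|\zeta_1|^p<\infty$, or that $p=1$ and $E(|\zeta_1|\log^+|\zeta_1|)<\infty$. Then*
$$\frac1k\sum_{j=1}^kZ_j\to0\quad\text{a.s.},\qquad E\sup_k\Bigl|\frac1k\sum_{j=1}^kZ_j\Bigr|^p<\infty .$$

## References

1. Algoet, P. (1992). Universal schemes for prediction, gambling and portfolio selection. *Ann. Probab.* **20** 901–941.
2. Bailey, D. H. (1976). *Sequential Schemes for Classifying and Predicting Ergodic Processes.* Ph.D. thesis, Stanford Univ.
3. Blackwell, D. and Dubins, L. E. (1963). A converse to the dominated convergence theorem. *Illinois J. Math.* **7** 508–514.
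4. Cairoli, R. (1970). Une inégalité pour martingales à indices multiples et ses applications. *Séminaire de Probabilités IV. Lecture Notes in Math.* **124** 1–27.
5. Dubins, L. E. and Pitman, J. (1980). A divergent, two-parameter, bounded martingale. *Proc. Amer. Math. Soc.* **78** 414–416.
6. van Enter, A. and Verbitskiy, E. (2010). Erasure entropies and Gibbs measures. arXiv:1001.3122.
7. Elton, J. (1981). A law of large numbers for identically distributed martingale differences. *Ann. Probab.* **9** 405–412.
8. Maker, P. T. (1940). The ergodic theorem for a sequence of functions. *Duke Math. J.* **6** 27–30.
9. Morvai, G. and Weiss, B. (2011). Nonparametric sequential prediction for stationary processes. *Ann. Probab.* **39** 1137–1160.
10. Morvai, G., Yakowitz, S. and Györfi, L. (1996). Nonparametric inference for ergodic, stationary time series. *Ann. Statist.* **24** 370–379.
11. Ornstein, D. S. (1978). Guessing the next output of a stationary process. *Israel J. Math.* **30** 292–296.
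12. Ornstein, D. S. and Weiss, B. (1975). Every transformation is bilaterally deterministic. *Israel J. Math.* **21** 154–158.
13. Saks, S. (1935). On the strong derivatives of functions of intervals. *Fund. Math.* **25** 235–252.
14. Verdú, S. and Weissman, T. (2008). The information lost in erasures. *IEEE Trans. Inform. Theory* **54** 5030–5058.
15. Weissman, T., Ordentlich, E., Seroussi, G., Verdú, S. and Weinberger, M. J. (2005). Universal discrete denoising: Known channel. *IEEE Trans. Inform. Theory* **51** 5–28.
16. Yu, J. and Verdú, S. (2009). Universal estimation of erasure entropy. *IEEE Trans. Inform. Theory* **55** 350–357.
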